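# Sparse Transelliptical Component Analysis: The Minimax Rate and a Time–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Transelliptical component analysis (TCA) applies sparse principal component analysis to the sine-transformed Kendall's tau matrix. We determine its rate when the eigenvalues may grow. Suppose the top $m$ eigenvectors of the latent $d\times d$ correlation matrix share $s$ coordinates, the largest eigenvalue is $\lambda_1$, and the eigengap is $g$. From $n\gtrsim\lambda_1s\log d/g^2$ independent observations, TCA recovers their span with squared error of order

$$\frac{\lambda_1s\,(m+\log d)}{n\,g^2}.$$

No condition on moments, the generating variable or the condition number is needed. A matching lower bound holds for Gaussian data when $32m\lambda_1\le s\le d^{1-\kappa}$ for a fixed $\kappa>0$. This rate is smaller than the minimax rate for covariance matrices by the factor $\lambda_{m+1}$.

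For $m=1$ and each integer $1\le\ell\le s/\lambda_1$, we give an algorithm that attains the same rate in time $n^{O(1)}d^{O(\ell)}$ once $n\gtrsim s^2\log d/(\ell g^2)$. When $32\lambda_1\le s\ll\sqrt d$, a lower bound against low-degree polynomial tests matches this tradeoff up to logarithmic factors.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent copies of a vector $X\in\mathbb R^d$ that becomes elliptical after unknown increasing transformations of its coordinates. Let $\Sigma$ be the latent generalized correlation matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and eigenvectors $\theta_1,\dots,\theta_d$. Scale-invariant sparse PCA estimates the leading eigenvectors under the assumption that they involve only $s$ coordinates.

Han and Liu [12] introduced TCA for this problem. They proved the bound $s\sqrt{\log d/n}/(\lambda_1-\lambda_2)$ for $\theta_1$, and remarked that the leading eigenvalues of a large correlation matrix usually diverge. Indeed $\lambda_1$ can be as large as $s$, so the dependence on the eigenvalues matters as much as the dependence on the sparsity.

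Later analyses replaced $s$ by $\lambda_1\sqrt s$. This was done for Gaussian copulas in [19], and under a sign sub-Gaussian condition in [13]. Barber and Kolar [2] proved sub-Gaussianity of the sign vector with a constant depending on the condition number. The usual benchmark is the minimax rate for covariance matrices [5, 24], but its lower bounds do not impose a unit diagonal. Sparse PCA of Gaussian correlation matrices is also studied in [11].

The table gives the squared error for $\theta_1$ in units of $\log d/\{n(\lambda_1-\lambda_2)^2\}$.

| Result | Squared error | Setting |
|---|---|---|
| Han and Liu [12] | $s^2$ | transelliptical |
| [13, 19] | $\lambda_1^2s$ | sign sub-Gaussian, or Gaussian copula |
| Covariance minimax rate [24] | $\lambda_1\lambda_2s$ | sub-Gaussian, arbitrary diagonal |
| **This paper** | $\lambda_1s$ | transelliptical |

For example, let $\lambda_1$, $\lambda_2$ and their difference all have order $\sqrt s$. The first three lines ask for $n\gg s\log d$, whereas $n\gg\sqrt s\log d$ suffices. The sample can thus be much smaller than the support of the eigenvector.

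Firstly, we prove a bound on all bilinear forms of the error of the Kendall's tau correlation matrix (Theorem 4.1). Inequalities of this shape are known for Gaussian sample covariances [22], through Gaussian comparison arguments that do not apply to sign vectors. We find a norm that both controls the tails of the sign vector and is stable under random sampling of coordinates. It reduces a union bound over $s$ coordinates to one over about $s/\lambda_1$ coordinates.

Secondly, we show that the TCA estimator has the rate in the abstract once $n\gtrsim\lambda_1s\log d/g^2$ (Theorem 4.2). When $32m\lambda_1\le s\le d^{1-\kappa}$, no estimator does better, even with Gaussian data and known margins (Theorem 4.3). In this range, unknown margins and an unknown generating variable cost only a constant factor.

Thirdly, for the leading eigenvector we construct a hierarchy of convex programs that trades time for samples (Theorem 4.4). Such tradeoffs were known for spiked models and their perturbations [8, 9]. For general covariance matrices, the polynomial-time methods of [16, 25] use a sample size at least quadratic in $s$. Our hierarchy requires no spiked structure. Its first level attains the rate above in polynomial time, under the same sample size condition that makes the bound of [12] small. Theorem 4.5 gives two kinds of evidence that polynomial-time methods need essentially this condition: a low-degree bound for $s\ll\sqrt d$, and hardness along particular parameter sequences under the planted clique hypothesis.

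## 2 Background

We write $\|\cdot\|_1,\|\cdot\|_2$ for vector norms, and $\|\cdot\|_F,\|\cdot\|_{\rm op},\|\cdot\|_{\max}$ for the Frobenius, operator and entrywise matrix norms. The entrywise product is $\circ$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Scalar functions act on matrices entrywise. Throughout, $n,d\ge2$ and $L=\log d$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Transelliptical Distributions and Kendall's Tau

**Definition 2.1** ([12]). Let $\Sigma=AA^T$ be a correlation matrix, with $A\in\mathbb R^{d\times q}$ of rank $q$. We write $X\sim TE_d(\Sigma,\xi;f)$ if there are strictly increasing $f_1,\dots,f_d$ such that $(f_j(X_j))_{j\le d}$ has continuous margins and the law of $\xi AU$. Here $U$ is uniform on the unit sphere of $\mathbb R^q$, and $\xi\ge0$ is independent of $U$.

Let $X'$ be an independent copy of $X$, and put $S=\operatorname{sign}(X-X')$. The vector $\xi U-\xi'U'$ is spherically symmetric and almost surely nonzero, so its direction is uniform. Hence

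$$S\overset{d}{=}\operatorname{sign}(G),\qquad G\sim N(0,\Sigma).\tag{2.1}$$

In particular, $T:=\mathbb ESS^T=\frac2\pi\arcsin\Sigma$. Define

$$\widehat T=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(x_i-x_{i'})\operatorname{sign}(x_i-x_{i'})^T,\qquad \widehat R=\sin\Big(\frac\pi2\widehat T\Big),\qquad \Delta=\widehat R-\Sigma.$$

### 2.2 A Norm for Sign Vectors

Let $a_1,\dots,a_d$ be the rows of $A$, which are unit vectors. Define

$$\|v\|_\star=\max_{\varepsilon\in\{\pm1\}^d}\sqrt{(\varepsilon\circ v)^T\Sigma(\varepsilon\circ v)}=\sup_{\|z\|_2\le1}\sum_j|v_j|\,|a_j^Tz|.$$

This norm satisfies

$$\|v\|_2\le\|v\|_\star\le\min\{\|v\|_1,\sqrt{\lambda_1}\|v\|_2\},\tag{2.2}$$

where the first inequality follows by averaging over $\varepsilon$. We use two known results.

**Proposition 2.1** (Chen, Dafnis and Paouris [6]). *Let $G\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix and $\Sigma\preceq\operatorname{diag}(p_1,\dots,p_d)$. For nonnegative measurable $h_j$,*

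$$\mathbb E\prod_jh_j(G_j)\le\prod_j\big(\mathbb E\,h_j(G_j)^{p_j}\big)^{1/p_j}.$$

**Proposition 2.2** (the $\pi/2$ theorem [20], in its dual form). *For every $M\succeq0$ there is a diagonal matrix $D\succeq M$ with $\operatorname{tr}D\le\frac\pi2\max_{\varepsilon\in\{\pm1\}^d}\varepsilon^TM\varepsilon$.*

The next lemma is Maurey's sampling argument in the norm $\|\cdot\|_\star$. See [21] for a related use of that argument. For an integer $\ell\ge1$, let

$$\mathcal W_\ell=\{w\in\ell^{-1}\mathbb Z^d:\|w\|_1=1\}.$$

This set is closed under sign changes and has at most $(2d)^\ell$ elements. Each element is $\ell$-sparse, so $\|w\|_\star\ge\ell^{-1/2}$.

**Lemma 2.1.** *If $\|v\|_1=1$, there is a random $w\in\mathcal W_\ell$ with $\mathbb Ew=v$ and $\mathbb E\|w\|_\star\le\|v\|_\star+2/\sqrt\ell$.*

*Proof.* Draw $j_1,\dots,j_\ell$ independently with probabilities $|v_j|$, and put $w=\ell^{-1}\sum_i\operatorname{sign}(v_{j_i})e_{j_i}$. Then $\mathbb Ew=v$ and $\|w\|_\star=\sup_{\|z\|_2\le1}\ell^{-1}\sum_i|a_{j_i}^Tz|$. With independent random signs $\varepsilon_i$, symmetrization and contraction [17] give

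$$\mathbb E\|w\|_\star-\|v\|_\star\le\frac2\ell\,\mathbb E\sup_{\|z\|_2\le1}\sum_i\varepsilon_i|a_{j_i}^Tz|\le\frac2\ell\,\mathbb E\Big\|\sum_i\varepsilon_ia_{j_i}\Big\|_2\le\frac2{\sqrt\ell}.\qquad\square$$

## 3 Methods

### 3.1 The Model and the TCA Estimator

Fix $1\le m<d$. Put $\Theta=(\theta_1,\dots,\theta_m)$ and $\Pi=\Theta\Theta^T$. The model is

$$X\sim TE_d(\Sigma,\xi;f),\qquad \Theta\text{ has at most }s\text{ nonzero rows},\qquad\lambda_m-\lambda_{m+1}\ge g>0,\tag{3.1}$$

where $s\le d$. The block of $\Sigma$ on the support of $\Theta$ has trace at most $s$. Therefore

$$\max(1,g)\le\lambda_1\le s,\qquad mg\le s.\tag{3.2}$$

The TCA estimator is $\widehat\Pi=\widehat\Theta\widehat\Theta^T$, where

$$\widehat\Theta\in\arg\max\big\{\operatorname{tr}(V^T\widehat RV):V\in\mathbb R^{d\times m},\ V^TV=I_m,\ V\text{ has at most }s\text{ nonzero rows}\big\}.\tag{3.3}$$

For $m=1$ this is the estimator of [12], and $\|\widehat\Pi-\Pi\|_F^2=2\sin^2\angle(\widehat\Theta,\theta_1)$.

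### 3.2 The Level-$\ell$ Algorithm

Let $m=1$. The algorithm uses $\widehat R$, $s$, an integer $\ell\ge1$, and two absolute constants $C_0,C_1$ fixed in Section 4. It needs neither $\lambda_1$ nor $g$.

**Stage 1.** Put $\delta=2C_0\sqrt{\ell L/n}$. For $w\in\mathcal W_\ell$, let

$$\nu(w)=\Big\{\max_{\varepsilon\in\{\pm1\}^d}(\varepsilon\circ w)^T\widehat R(\varepsilon\circ w)\Big\}^{1/2}.$$

Solve the following program to additive accuracy $1/n$:

$$\begin{aligned}\text{maximize}\quad&\langle\widehat R,M\rangle-2\delta\sum_{w,w'\in\mathcal W_\ell}\pi_{ww'}\,\nu(w)\nu(w')\\ \text{subject to}\quad&M=\sum_{w,w'}\pi_{ww'}\,ww'^T,\quad\pi\ge0,\quad M=M^T\succeq0,\quad\operatorname{tr}M=1.\end{aligned}\tag{3.4}$$

Let $\widehat\lambda$ be the value obtained, and $v_0$ a unit leading eigenvector of the solution $\widehat M$.

**Stage 2.** Put $\gamma=C_1\sqrt{\max(\widehat\lambda,0)L/n}$ and

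$$\mathcal K=\{v:v^Tv_0=1,\ \|v\|_2^2\le2,\ \|v\|_1\le2\sqrt s\},\qquad\Phi(v)=\frac{v^T\widehat Rv}{\|v\|_2^2}\,v-\widehat Rv+\gamma\operatorname{sign}(v).$$

From any point of $\mathcal K$, run $n^2d^2$ steps of

$$v^{t+1}=\operatorname{Proj}_{\mathcal K}\big(v^t-\Phi(v^t)/(nd^2)\big).$$

Return the normalized average $\widetilde\theta$ of the iterates, or $v_0$ if $\mathcal K$ is empty.

All the programs are convex, and the total cost is $n^{O(1)}d^{O(\ell)}$ arithmetic operations. At $\ell=1$, (3.4) is the penalized relaxation of [7]. For larger $\ell$, its penalty is a data-weighted relative of the atomic norms of [23]. Controlling large sparse quadratic forms through small ones goes back to [15], and refining a relaxation locally follows the plan of [25].

## 4 Theoretical Properties

### 4.1 Rank-based Correlation Matrix Estimation

**Theorem 4.1.** *Let $x_1,\dots,x_n$ be independent draws from any $TE_d(\Sigma,\xi;f)$. With probability at least $1-d^{-2}$, simultaneously for all $u,v\in\mathbb R^d$,*

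$$|u^T\Delta v|\le C\sqrt{\frac Ln}\,\big(\|u\|_\star\|v\|_1+\|u\|_1\|v\|_\star\big)+C\,\frac Ln\,\|u\|_1\|v\|_1.\tag{4.1}$$

*In particular, every $s\times s$ principal submatrix of $\Delta$ has operator norm at most $C(\sqrt{\lambda_1sL/n}+sL/n)$.*

We first treat a fixed pair of vectors. Let $K_{jk}=(1-\Sigma_{jk}^2)^{1/2}$, and let $\Delta_1=\frac\pi2K\circ(\widehat T-T)$ be the linear term in the Taylor expansion of $\Delta$.

**Lemma 4.1.** *For fixed $u,v$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$|u^T\Delta_1v|\le C\|u\|_\star\|v\|_\star\big(\sqrt{t/n}+t/n\big).$$

*Proof.* Assume $u,v\ne0$. Apply Proposition 2.2 to $\operatorname{diag}(v)\Sigma\operatorname{diag}(v)$ on the support of $v$. This gives numbers $p_j$ such that $\Sigma\preceq\operatorname{diag}(p_j)$ on that support and

$$\sigma^2:=\sum_jp_jv_j^2\le\frac\pi2\|v\|_\star^2.$$

By (2.1) and Proposition 2.1, for all real $y_j$,

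$$\mathbb E\exp\Big(\sum_jy_jv_jS_j\Big)\le\prod_j\cosh(p_jy_jv_j)^{1/p_j}\le\exp\Big(\frac12\sum_jp_jv_j^2y_j^2\Big).$$

Let $b_1,\dots,b_d$ be any unit vectors and put $Y_v=\sum_jv_jS_jb_j$. With an independent standard Gaussian vector $\zeta$,

$$\mathbb E\exp\frac{\|Y_v\|_2^2}{4\sigma^2}=\mathbb E\exp\frac{\zeta^TY_v}{\sqrt2\,\sigma}\le\mathbb E\exp\Big(\sum_j\frac{p_jv_j^2}{\sigma^2}\cdot\frac{(\zeta^Tb_j)^2}4\Big)\le\sqrt2.$$

The last step is Jensen's inequality for the weights $p_jv_j^2/\sigma^2$. Thus $\|Y_v\|_2$ has sub-Gaussian norm at most $C\|v\|_\star$. Taking all $b_j$ equal gives the same bound for $v^TS$. The argument applies equally to $u$.

As in [26], the power series of $1-\sqrt{1-x^2}$ has nonnegative coefficients summing to one. By the Schur product theorem, $1-K_{jk}=b_j^Tb_k$ for some unit vectors $b_j$. For these vectors,

$$u^T(K\circ SS^T)v=(u^TS)(v^TS)-Y_u^TY_v.$$

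This variable therefore has sub-exponential norm at most $C\|u\|_\star\|v\|_\star$.

Up to the factor $\pi/2$, $u^T\Delta_1v$ is the centered U-statistic with this kernel. It is an average of means of $\lfloor n/2\rfloor$ independent terms [14]. By Jensen's inequality, its moment generating function is at most that of one such mean. Bernstein's bound finishes the proof. $\square$

*Proof of Theorem 4.1.* Hoeffding's inequality for U-statistics gives $\|\widehat T-T\|_{\max}^2\le CL/n$ with probability at least $1-d^{-4}$. Taylor's theorem then gives

$$\|\Delta-\Delta_1\|_{\max}\le CL/n.\tag{4.2}$$

For each $\ell\ge1$, apply Lemma 4.1 with $t=8\ell L$ to all pairs in $\mathcal W_\ell$, of which there are at most $d^{4\ell}$. The failure probabilities sum to at most $3d^{-4}$.

For $w,w'\in\mathcal W_\ell$, the remainder in (4.2) contributes at most $CL/n\le C\|w\|_\star\|w'\|_\star\,\ell L/n$. Hence there are an absolute constant $C_0\ge1$ and an event $\mathcal E$ of probability at least $1-d^{-2}$, on which (4.2) holds and

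$$|w^T\Delta w'|\le C_0\|w\|_\star\|w'\|_\star\Big(\sqrt{\frac{\ell L}n}+\frac{\ell L}n\Big)\quad\text{for all }\ell\ge1,\ w,w'\in\mathcal W_\ell.\tag{4.3}$$

Fix a sample in $\mathcal E$. By homogeneity, assume $\|u\|_1=\|v\|_1=1$. Put $r=\max(\|u\|_\star,\|v\|_\star)\le1$ and $\ell=\lceil r^{-2}\rceil\le2r^{-2}$. Draw $w,w'$ independently by Lemma 2.1, with means $u$ and $v$. Both have expected norm at most $3r$. Averaging only over these draws,

$$|u^T\Delta v|=|\mathbb E\,w^T\Delta w'|\le9C_0r^2\Big(\sqrt{\frac{2L}{nr^2}}+\frac{2L}{nr^2}\Big)\le C\Big(r\sqrt{\frac Ln}+\frac Ln\Big).$$

This proves (4.1). The last assertion follows from (2.2). $\square$

### 4.2 The TCA Estimator

**Theorem 4.2.** *There are absolute constants $C,C'$ such that, under (3.1), if $n\ge C'\lambda_1sL/g^2$, then with probability at least $1-2d^{-2}$,*

$$\|\widehat\Pi-\Pi\|_F^2\le C\,\frac{\lambda_1s(m+L)}{ng^2}.$$

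For $m=1$ the sample size condition can be dropped after enlarging $C$, because the loss never exceeds $2$.

*Proof.* Work on $\mathcal E$. By (3.2), the sample size condition implies $sL/n\le g/C'\le\lambda_1$ and $m+L\le n$.

Let $D=\|\widehat\Pi-\Pi\|_F$. Rotate the columns of $\widehat\Theta$ to minimize the Frobenius norm of $H=\widehat\Theta-\Theta$. In terms of the principal angles $\phi_i$,

$$\|H\|_F^2=2\sum_i(1-\cos\phi_i)\le2\sum_i\sin^2\phi_i=D^2.\tag{4.4}$$

The eigengap gives $\langle\Sigma,\Pi-\widehat\Pi\rangle\ge g\operatorname{tr}\{\Pi(I-\widehat\Pi)\}=gD^2/2$. Since $\Theta$ is feasible in (3.3),

$$gD^2/2\le\langle\Delta,\widehat\Pi-\Pi\rangle=2\langle H,\Delta\Theta\rangle+\operatorname{tr}(H^T\Delta H).$$

The matrix $H$ has at most $2s$ nonzero rows. By Theorem 4.1, the last term is at most $gD^2/4$ when $C'$ is large. Hence

$$gD\le8\sqrt{2s}\,\max_j\|e_j^T\Delta\Theta\|_2.\tag{4.5}$$

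Take a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. For each $j$ and each net point $x$, apply Lemma 4.1 to $e_j$ and $\Theta x$, with $t=C(m+L)$. Here $\|e_j\|_\star=1$ and $\|\Theta x\|_\star\le\sqrt{\lambda_1}$. With probability at least $1-d^{-2}$,

$$\max_j\|e_j^T\Delta_1\Theta\|_2\le C\sqrt{\lambda_1(m+L)/n}.$$

By (4.2), also $\|e_j^T(\Delta-\Delta_1)\Theta\|_2\le C\sqrt s\,L/n\le C\sqrt{\lambda_1L/n}$. Substituting both bounds in (4.5) proves the theorem. $\square$

### 4.3 The Minimax Lower Bound

Let $\mathcal C_m(d,s,\lambda,g)$ be the set of correlation matrices that satisfy the sparsity and gap conditions in (3.1) and have $\lambda_1\le\lambda$. If $s<d$, a coordinate vector outside the support shows that $\lambda_{m+1}\ge1$. The class is then empty unless $g\le\lambda-1$.

**Theorem 4.3.** *Fix $\kappa>0$. Suppose that $0<g\le\lambda-1$, $32m\lambda\le s\le d^{1-\kappa}$ and $d\ge d_0(\kappa)$. For every estimator $\widetilde\Pi$ based on $n$ draws from $N(0,\Sigma)$,*

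$$\sup_{\Sigma\in\mathcal C_m(d,s,\lambda,g)}\mathbb P\Big(\|\widetilde\Pi-\Pi\|_F^2\ge c_\kappa\min\Big\{m,\frac{\lambda s(m+L)}{ng^2}\Big\}\Big)\ge\frac12,$$

*where $c_\kappa>0$ depends only on $\kappa$.*

In this range, the rate in Theorem 4.2 is optimal, and its sample size condition is necessary for consistency.

*Proof.* We construct a factor model with unit diagonal and then repeat each coordinate $b$ times. Put

$$b=\lfloor\lambda-g\rfloor,\qquad\beta=g/b,\qquad p=\lfloor d/b\rfloor,\qquad k=\lfloor s/(2bm)\rfloor.$$

The assumptions give $\lambda/2\le b+g\le\lambda$, $bkm\ge s/4$, $k\ge8(1+\beta)$ and $p/(km)\ge d^\kappa$.

*Step 1: the matrices.* Call $V\in\mathbb R^{p\times m}$ a *frame* if it has $km$ nonzero rows, and these are the vectors of $k$ orthonormal bases of $\mathbb R^m$, divided by $\sqrt k$. Then $V^TV=I_m$. Fix a frame $V_0$, and let $V$ range over frames whose support is disjoint from that of $V_0$. For $0<\eta\le1/2$, set

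$$\rho_0=\frac{1-\eta}k,\qquad\rho_1=\frac\eta k,\qquad\alpha_i^2=\frac{\beta\rho_i}{1-\rho_i}\le\frac14,\qquad\Lambda_V=\sqrt k\,(\alpha_0V_0+\alpha_1V).$$

Define

$$\Sigma_V=\Lambda_V\Lambda_V^T+I-\operatorname{diag}(\Lambda_V\Lambda_V^T).$$

This is a correlation matrix, and $\Sigma_V\succeq\frac34I$.

Put $c_i=\alpha_i/(\beta+\alpha_i^2)$ and $W=c_0V_0+c_1V$. Since $\alpha_ic_i=\rho_i$, we have $\Lambda_V^TW=I_m/\sqrt k$. Since also $\alpha_i+(1-\alpha_i^2)c_i=(1+\beta)c_i$, we get $\Sigma_VW=(1+\beta)W$. By Weyl's inequality, the other eigenvalues are at most $1$. As $c_i^2=\rho_i(1-\rho_i)/\beta$, the leading eigenspace has the orthonormal basis

$$\Theta_V=\sqrt{1-\omega}\,V_0+\sqrt\omega\,V,\qquad\eta/2\le\omega\le1/2.$$

Repeat each coordinate of $N(0,\Sigma_V)$ exactly $b$ times, and append $d-bp$ independent standard normal coordinates. The new correlation matrix has $m$ eigenvalues equal to $b+g$, and all others at most $b$. Its leading eigenspace uses $2kmb\le s$ coordinates, so it belongs to $\mathcal C_m(d,s,\lambda,g)$. This operation preserves Kullback–Leibler divergences and Frobenius distances between leading projectors.

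*Step 2: separation.* For an orthogonal $m\times m$ matrix $O$,

$$\|\Theta_V-\Theta_{V'}O\|_F^2\ge\omega\big(\|I-O\|_F^2+\|V-V'O\|_F^2\big)\ge\frac\omega2\|V-V'\|_F^2.$$

By (4.4), if $\operatorname{tr}(V^TV')\le m/2$, the two projectors have squared distance at least $m\eta/4$.

*Step 3: packing.* First give $V'$ fixed bases and a uniformly random support. For fixed $V$, the event $\operatorname{tr}(V^TV')>m/2$ requires the supports to share more than $km/2$ coordinates. For $d\ge d_0(\kappa)$, its probability is at most

$$2^{km}\Big(\frac{km}{p-km}\Big)^{km/2}\le e^{-\kappa kmL/4}.$$

Alternatively, fix the support and draw the $k$ bases from Haar measure. Then $k\operatorname{tr}(V^TV')$ is a sum of $k$ independent traces of Haar orthogonal matrices. Each trace is centered and has sub-Gaussian norm at most $C$, by concentration on the orthogonal group [18]. The same event now has probability at most $e^{-ckm^2}$.

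Take a maximal separated family in the better of these two constructions. It has at least $e^J$ members, where $J\ge c_\kappa km(m+L)$ and $J\ge4\log2$.

*Step 4: divergences.* We have $\|\Lambda_V-\Lambda_{V'}\|_F^2\le8m\beta\eta$ and $\|\Lambda_V\|_{\rm op}^2\le2\beta$. Write $\mathrm{KL}$ for the divergence between $N(0,\Sigma_V)$ and $N(0,\Sigma_{V'})$.

Represent an observation as $\Lambda_VF$ plus independent coordinate noise, where $F\sim N(0,I_m)$. The noise variances lie in $[3/4,1]$. Between the two models, each variance changes by at most the distance between the corresponding loading rows. Revealing $F$ can only increase the divergence, so

$$\mathrm{KL}\le C\|\Lambda_V-\Lambda_{V'}\|_F^2\le Cm\beta\eta.$$

With $E=\Sigma_V-\Sigma_{V'}$, the sum of the two directed divergences is $\frac12\operatorname{tr}(\Sigma_V^{-1}E\Sigma_{V'}^{-1}E)$. Hence also

$$\mathrm{KL}\le\|E\|_F^2\le\|\Lambda_V\Lambda_V^T-\Lambda_{V'}\Lambda_{V'}^T\|_F^2\le Cm\beta^2\eta.$$

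Together, these give $\mathrm{KL}\le Cm\eta\beta^2/(1+\beta)$.

Choose

$$\eta=\min\Big\{\frac12,\ c'_\kappa\frac{(1+\beta)k(m+L)}{n\beta^2}\Big\},$$

with $c'_\kappa$ small enough that $n\,\mathrm{KL}\le J/4$. By Fano's inequality, some member of the family has squared error at least $m\eta/16$ with probability at least $1/2$. Finally,

$$\frac{(1+\beta)km}{\beta^2}=\frac{(b+g)\,bkm}{g^2}\ge\frac{\lambda s}{8g^2}.\qquad\square$$

### 4.4 The Time–Sample Tradeoff

**Theorem 4.4.** *There are absolute constants $C,C'$ with the following property. Assume (3.1) with $m=1$, and let $1\le\ell\le s/\lambda_1$ be an integer. If*

$$n\ge C'\,\frac{s^2L}{\ell g^2},\tag{4.6}$$

*then with probability at least $1-d^{-2}$ the level-$\ell$ algorithm satisfies*

$$\sin^2\angle(\widetilde\theta,\theta_1)\le C\,\frac{\lambda_1sL}{ng^2}.$$

Level $1$ runs in polynomial time. Level $\lfloor s/\lambda_1\rfloor$ reaches the sample size of Theorem 4.2, up to a constant, in time $n^{O(1)}d^{O(s/\lambda_1)}$. Exhaustive search for (3.3) examines $\binom ds$ supports.

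*Proof.* Work on $\mathcal E$ and write $\theta=\theta_1$. Note that $g\le\lambda_1\le s/\ell$. For large $C'$, (4.6) therefore gives

$$36\,\delta s/\ell+1/n\le g/50,\qquad\delta\le1/2,\qquad sL\le\lambda_1n.\tag{4.7}$$

*Stage 1.* By (4.3), $|w^T\Delta w'|\le\delta\|w\|_\star\|w'\|_\star$ on $\mathcal W_\ell$. Since $\mathcal W_\ell$ is closed under sign changes,

$$\tfrac12\|w\|_\star^2\le\nu(w)^2\le\tfrac32\|w\|_\star^2.$$

Thus the objective of every feasible point of (3.4) satisfies

$$\langle\Sigma,M\rangle-4\delta\sum_{w,w'}\pi_{ww'}\|w\|_\star\|w'\|_\star\ \le\ \text{objective}\ \le\ \langle\Sigma,M\rangle.$$

Apply Lemma 2.1 to $\theta/\|\theta\|_1$, and let $\pi$ be $\|\theta\|_1^2$ times the law of two independent draws. This is feasible with $M=\theta\theta^T$, and

$$\sum_{w,w'}\pi_{ww'}\|w\|_\star\|w'\|_\star\le\big(\sqrt{\lambda_1}+2\sqrt{s/\ell}\big)^2\le9s/\ell.$$

By (4.7),

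$$\lambda_1-g/50\le\widehat\lambda\le\langle\Sigma,\widehat M\rangle\le\lambda_1-g(1-\theta^T\widehat M\theta).$$

So $0.98\lambda_1\le\widehat\lambda\le\lambda_1$ and $\theta^T\widehat M\theta\ge0.98$. As $\operatorname{tr}\widehat M=1$, it follows that $\widehat M\preceq v_0v_0^T+0.02I$. Hence $(\theta^Tv_0)^2\ge0.96$.

*Stage 2.* Choose the sign of $\theta$ so that $\theta^Tv_0>0$. Then $\theta^*=\theta/(\theta^Tv_0)$ lies in $\mathcal K$. For $v\in\mathcal K$, put

$$z=v-\theta^*,\qquad\alpha=v^T\theta,\qquad h=v-\alpha\theta=z-(z^T\theta)\theta.$$

Both $v-v_0$ and $z$ are orthogonal to $v_0$, and $\|v-v_0\|_2\le1$. Therefore

$$\alpha\ge\tfrac34,\qquad0.96\|z\|_2^2\le\|h\|_2^2\le\min(2,\|z\|_2^2),\qquad\|h\|_1\le\|z\|_1+\sqrt s\|z\|_2\le C\sqrt s.$$

Let $\Phi_0(v)=\Phi(v)-\gamma\operatorname{sign}(v)$, which is orthogonal to $v$. Expanding $v=\alpha\theta+h$ and using $\theta^T\Sigma h=0$ gives

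$$\Phi_0(v)^Tz=\frac{\|\theta^*\|_2}{\|v\|_2^2}\Big[\alpha\big(\|h\|_2^2\,\theta^T\widehat R\theta-h^T\widehat Rh\big)+(\|h\|_2^2-\alpha^2)\,\theta^T\Delta h\Big].\tag{4.8}$$

Substitute $\widehat R=\Sigma+\Delta$. The terms in $\Sigma$ contribute at least $\frac38g\|h\|_2^2\ge\frac g3\|z\|_2^2$.

Put $\gamma_0=\sqrt{\lambda_1L/n}$. By (4.7), $\sqrt s\,L/n\le\gamma_0$. Theorem 4.1 and (2.2) then show that, for $u\in\{\theta,h\}$ and every $x$,

$$|u^T\Delta x|\le C\gamma_0\big(\|x\|_1+\sqrt s\|x\|_2\big).$$

Apply this to $(u,x)=(\theta,\theta),(h,h),(\theta,h)$, and use $\|h\|_2^2\le\sqrt2\|z\|_2$. The terms in $\Delta$ contribute at most $C_2\gamma_0(\|z\|_1+\sqrt s\|z\|_2)$ in absolute value to (4.8), for an absolute constant $C_2$.

Take $C_1=2C_2$, so that $C_2\gamma_0\le\gamma\le2C_2\gamma_0$. Since $\theta^*$ is $s$-sparse,

$$\operatorname{sign}(v)^Tz\ge\|v\|_1-\|\theta^*\|_1\ge\|z\|_1-2\sqrt s\|z\|_2.$$

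The penalty thus absorbs the term in $\|z\|_1$. For every $v\in\mathcal K$,

$$\Phi(v)^T(v-\theta^*)\ge\frac g3\|z\|_2^2-C\gamma_0\sqrt s\|z\|_2\ge\frac g6\|v-\theta^*\|_2^2-C\frac{\gamma_0^2s}g.\tag{4.9}$$

On $\mathcal K$ we have $\|\Phi\|_2\le Cd$, because $\|\widehat R\|_{\rm op}\le d$ and $\gamma_0\le\lambda_1/\sqrt s\le\sqrt d$. With step size $\eta=1/(nd^2)$, projection gives

$$\|v^{t+1}-\theta^*\|_2^2\le\|v^t-\theta^*\|_2^2-2\eta\,\Phi(v^t)^T(v^t-\theta^*)+C\eta^2d^2.$$

Summing over the $n^2d^2$ steps shows that the average of $\Phi(v^t)^T(v^t-\theta^*)$ is at most $C/n\le C\gamma_0^2s/g$. By (4.9) and convexity, the average iterate $\bar v$ satisfies $\|\bar v-\theta^*\|_2^2\le C\gamma_0^2s/g^2$. Since $\|\bar v\|_2\ge1$, the theorem follows. $\square$

### 4.5 Computational Barriers

Repeating coordinates also carries the known barriers for the spiked model [3, 4, 8, 10] over to large eigenvalues. The calculations below adapt those works.

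Consider testing $Y\sim N(0,I_p)$ against $Y\sim N(0,I_p+\beta'uu^T)$. Here $u$ equals $k^{-1/2}$ on a uniformly random set of $k$ coordinates and is zero elsewhere. Each coordinate of $Y$ is observed $b$ times. Under the alternative, the data are transelliptical, with a $bk$-sparse leading eigenvector and

$$\lambda_1=b(1+\beta),\qquad\lambda_2=b,\qquad\beta=\frac{(k-1)\beta'}{k+\beta'}.\tag{4.10}$$

An estimator with $\sin^2\angle\le1/2$ yields a test. Sum its entries within each group of copies and normalize, obtaining $\widehat u$. For a fresh observation, $\widehat u^TY$ has variance $1$ under the null and at least $1+\beta'/2$ under the alternative. By Chebyshev's inequality, $n'$ fresh observations give error probabilities $O(\lambda^2/(g^2n'))$ whenever the matrix lies in $\mathcal C_1(d,s,\lambda,g)$.

The *planted clique hypothesis* is the following. For every $\epsilon>0$, no randomized polynomial-time algorithm distinguishes, with vanishing error, $G(2N,1/2)$ from the same graph with a clique on $\lceil N^{1/2-\epsilon}\rceil$ random vertices. We allow algorithms real arithmetic and sampling from explicit densities.

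**Theorem 4.5.**

*(i) Suppose $0<g\le\lambda-1$, $32\lambda\le s$ and $d\ge2s^2$. There is a testing problem of the above form, with alternatives in $\mathcal C_1(d,s,\lambda,g)$, with the following property. If $D\le n$ and $nD\le s^2/(200g^2)$, then every polynomial $\psi$ of degree at most $D$ in the $n$ observations satisfies*

$$(\mathbb E_1\psi-\mathbb E_0\psi)^2\le\frac{2s^2}d\operatorname{Var}_0\psi.$$

*(ii) Assume the planted clique hypothesis. For every $a\ge0$ and $0<\eta<1/2$, there is a sequence of parameters with $d\asymp n^{1+a}$, $\lambda\asymp n^a$,*

$$n\ge(s/g)^{2-\eta}\qquad\text{and}\qquad\lambda sL/g^2\le n^{1/2+\eta},$$

*along which no polynomial-time estimator of $\theta_1$ is uniformly consistent over the Gaussian laws with correlation matrix in $\mathcal C_1(d,s,\lambda,g)$.*

Degree $D$ is the customary proxy for time $e^D$, up to logarithms in the exponent. Under that heuristic, part (i) matches (4.6) up to logarithmic factors when $s\ll\sqrt d$.

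*Proof.* (i) Take $b=\lfloor\lambda-g\rfloor$, $\beta=g/b$, $k=\lfloor s/b\rfloor$ and $p=\lfloor d/b\rfloor$. Pad with independent standard normal coordinates under both hypotheses. Since $1+\beta\le k/16$, (4.10) holds with $\beta'=k\beta/(k-1-\beta)\le2\beta$.

Repetition and padding do not increase the power of degree-$D$ polynomials. By the low-degree formula for the spiked Wishart model [1], the supremum of $(\mathbb E_1\psi-\mathbb E_0\psi)^2/\operatorname{Var}_0\psi$ equals

$$\sum_{r=1}^{\lfloor D/2\rfloor}\frac{\prod_{i=0}^{r-1}(n/2+i)}{r!}\,\beta'^{\,2r}\,\mathbb E(u^Tu')^{2r},$$

where $u'$ is an independent copy of $u$.

The overlap $H=k\,u^Tu'$ is hypergeometric with mean $\mu=k^2/p\le2s^2/d\le1$. Its $i$th factorial moment is at most $\mu^i$. Expanding over set partitions gives $\mathbb EH^{2r}\le\mu(2r)^{2r}$. Use $r!\ge(r/e)^r$, $2r\le D\le n$ and $\beta/k\le2g/s$. The $r$th term is then at most

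$$\mu\big(32e\,nDg^2/s^2\big)^r\le\mu2^{-r}.$$

Summing over $r$ proves (i).

(ii) Let $\epsilon=\eta/5$ and $K=\lceil N^{1/2-\epsilon}\rceil$. Take the $N\times N$ adjacency block between the two halves of the vertex set. Under the alternative it contains a planted $K_1\times K_2$ block of ones, and $K_1,K_2\ge K/3$ with probability tending to one.

Let $\varphi$ be the standard normal density and $\tau=1/\log N$. Replace each one by a draw from $\varphi(\cdot-\tau)$. Replace each zero by a draw from the density proportional to $(2\varphi-\varphi(\cdot-\tau))_+$. The discarded negative part is supported on $x>(\log2)/\tau$, so its mass is $o(N^{-2})$. Up to total variation $o(1)$, the result is a standard Gaussian matrix, with $\tau$ added on the planted block under the alternative.

Multiply on the left by a Haar orthogonal matrix. The signal becomes $\sqrt{\beta'N}\,zu^T$, where $z$ is a uniform unit vector and $\beta'=\tau^2K_1K_2/N\to0$. Replace $\sqrt Nz$ by a standard Gaussian vector with the same direction. This moves the mean by $O(\sqrt{\beta'})$ in expected Frobenius norm, and so changes the law by $o(1)$. Given the planted sets, the rows are now independent draws from $N(0,I+\beta'uu^T)$.

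Repeat each coordinate $b=\lceil N^a\rceil$ times. By (4.10), for large $N$ the correlation matrix belongs to the class with

$$d=bN,\qquad s=bK,\qquad\lambda=2b,\qquad g=b\tau^2K^2/(18N).$$

Up to logarithmic factors, $(s/g)^2=N^{1+2\epsilon}$, $\lambda sL/g^2=N^{1/2+3\epsilon}$ and $\lambda^2/g^2=N^{4\epsilon}$. The two stated inequalities therefore hold for $n=\lfloor N/2\rfloor$ and large $N$. A consistent polynomial-time estimator on $n$ rows, followed by the variance test on the other rows, would detect the clique. $\square$

## 5 Discussion

When $32\lambda_1\le s\le d^{1-\kappa}$, the sample size needed to estimate the leading latent eigenvector to a small fixed accuracy has order $\lambda_1s\log d/g^2$. The larger quantity $s^2\log d/g^2$ from [12] suffices for optimal estimation in polynomial time. The ratio $s/\lambda_1$ between them is the effective sparsity of scale-invariant PCA, and it is also the number of levels in the hierarchy.

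The lower bound does not cover $m\lambda_1$ close to $s$, or $s=d^{1-o(1)}$. The algorithm and the barriers concern a single component. The low-degree result is a theorem about polynomial tests only, and the planted clique result is conditional. We do not determine the optimal signal strength for exact feature selection.
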